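# Learning Low-Rank Distributions at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning, in total variation, a distribution on pairs whose probability matrix has rank $r$. Examples include word co-occurrences, latent class models and Markov chains with few hidden modes. On alphabets of size $m$, order $mr/\varepsilon^2$ samples are necessary, and the best known polynomial-time algorithm uses a factor $\log^2(r/\varepsilon)$ more. We close this gap. More generally, we determine the minimax risk up to a universal constant as a function of the two marginals, on finite or infinite alphabets. One polynomial-time estimator attains it without knowing the marginals. The same method learns a low-rank transition kernel from a single trajectory, with no mixing assumption. It builds on the trimmed singular value decomposition of Keshavan, Montanari and Oh (2010).

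## 1 Introduction

Two discrete variables that interact through a hidden variable with $r$ values have a joint probability matrix of rank at most $r$. This is the structure behind topic models, latent class analysis and state aggregation. The alphabets are usually large, so most pairs never appear in the data. The empirical distribution on $m\times m$ pairs needs order $m^2/\varepsilon^2$ samples to reach error $\varepsilon$, although the model has only about $2mr$ parameters.

Huang, Kakade, Kong and Valiant (2018) showed that a number of samples linear in $m$ suffices under additional structural conditions. Jain and Orlitsky (2020) treated all rank-$r$ distributions. They proved a lower bound $\Omega(mr/\varepsilon^2)$ and gave a polynomial-time algorithm that uses $O((mr/\varepsilon^2)\log^2(r/\varepsilon))$ samples. This leaves open whether an efficient algorithm can meet the lower bound. It also leaves open what the right rate is when the marginals are far from uniform, or when the samples are dependent.

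Our starting point comes from matrix completion. Keshavan, Montanari and Oh (2010) delete over-represented rows and columns and then truncate the singular value decomposition (SVD). Their error is at most $\sqrt r$ times the operator norm of the trimmed noise, suitably normalized, and this step of their argument uses no property of the noise. They also remark that rows and columns could be rescaled instead of deleted.

We show that one can efficiently compete with the *best* rescaling of the noise, although the noise is never observed. The resulting deterministic inequality gives the optimal sample complexity, the optimal dependence on the marginals, and a guarantee for dependent samples.

### 1.1 Model Definition

Let $I$ and $J$ be finite or countable sets, which we regard as disjoint. Let $P=(P_{ij})$ be a probability distribution on $I\times J$, of rank at most $r$ as a real matrix. Its marginals are
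$$p_i=\sum_jP_{ij},\qquad q_j=\sum_iP_{ij}.$$
We observe $n\ge3$ independent pairs drawn from $P$. The loss of an estimate $\widehat P$ is
$$\|\widehat P-P\|_1=\sum_{i,j}|\widehat P_{ij}-P_{ij}|,$$
which is twice the total variation distance. The estimator knows $r$ and nothing else. We make no assumption on incoherence, on singular values, or on the existence of a nonnegative factorization. Dependent and corrupted samples are treated in Section 1.5.

### 1.2 Algorithm

The main routine acts on a finite matrix $A$ with $d$ rows and columns in total. A *weight* is a strictly positive probability vector $w$ on these $d$ indices. The rescaled matrix $A_w$ has entries
$$(A_w)_{ij}=A_{ij}/\sqrt{w_iw_j}.$$
Giving a row a large weight is a soft way of trimming it.

If $A$ has at most $2r$ rows or at most $2r$ columns, the routine returns $A$. Otherwise it sets $\eta=2r/d<1/2$ and $T=\lceil \eta^{-1}\log d\rceil$, and proceeds as follows.

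> **ScaleSVD**(matrix $A$, rank $r$)
>
> 1. Start from the uniform weight $w^0$.
> 2. For $t=0,\dots,T-1$, compute the leverage $\ell^t$ and the excess $S_t$ of $A_{w^t}$, and set
> $$w^{t+1}_k=(1-\eta)\,w^t_k+\frac{\eta}{2}\Big(\ell^t_k+\frac1d\Big).$$
> 3. Among $w^0,\dots,w^{T-1}$, let $w$ have the smallest excess. Return the matrix $L$ for which $L_w$ is the rank-$2r$ truncated SVD of $A_w$.

**Leverage and excess.** Let $X$ and $Y$ have as orthonormal columns the top $2r$ left and right singular vectors of $A_w$. The leverage $\ell_k$ is the squared norm of row $k$ of $X$ or $Y$, divided by $4r$. Thus $\ell$ is a probability vector with $\ell_k\le1/(4r)$. The excess is
$$S=\sigma_{r+1}(A_w)+\dots+\sigma_{2r}(A_w).$$

The routine is deterministic and computes $O((d/r)\log d)$ truncated SVDs. As usual, we treat the SVD as an exact polynomial-time primitive.

The estimator applies this routine after trimming both the most frequent symbols and the rare ones. It splits the data into three batches of equal size.

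> **Estimate**(samples, rank $r$)
>
> 1. Let $H\subseteq I$ and $H'\subseteq J$ be the $r$ most frequent row and column symbols in batch 1 (all observed symbols, if there are fewer).
> 2. Discard from batch 2 the pairs with row in $H$ or column in $H'$. Let $G$ and $G'$ be the row and column symbols that occur more than $r$ times in what remains.
> 3. Let $\widetilde P$ be the empirical distribution of batch 3. Set $Q=\widetilde P$ on the rows $H$ and the columns $H'$. Set $Q=\mathrm{ScaleSVD}(\widetilde P_{G\times G'},r)$ on $G\times G'$, and $Q=0$ elsewhere.
> 4. Return the normalization $\widehat P$ of $Q$.

**Normalization.** To normalize an array, we take its positive part and divide by the sum. If the positive part vanishes, we return an arbitrary probability vector.

Since $|G|,|G'|\le n/r$, the running time is polynomial in $n$, whatever the size of the alphabets.

### 1.3 Some Notations

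We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The norm $\|\cdot\|_1$ is always entrywise. We also use
$$\|Z\|_\square=\max\{a^TZb:\ a,b\text{ have entries }\pm1\}\le\|Z\|_1 .$$
The letters $c,C$ denote positive universal constants.

Put
$$\psi(x)=\min\{x,\sqrt{x/n}\},\qquad f(x)=r\,\psi(x/r)=\min\{x,\sqrt{rx/n}\}.$$
Both functions are increasing and concave and vanish at zero. Hence both are subadditive, and both satisfy $g(\lambda x)\le\lambda g(x)$ for $\lambda\ge1$. The sum $\sum_k\psi(\mu_k)$ is the familiar error scale of the empirical estimate of an unstructured distribution $\mu$ (Berend and Kontorovich, 2013).

Let $q_{(1)}\ge q_{(2)}\ge\cdots$ be the atoms of $q$, padded with zeros. The *compression* of $q$ is the distribution on $[r]=\{1,\dots,r\}$ given by
$$q^{[r]}_l=q_{(l)}+\frac1r\sum_{j>r}q_{(j)} .$$
It keeps the $r$ largest atoms and spreads the remaining mass evenly over them. For a distribution $g$ on $[r]$, let
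$$\Psi(p,g)=\sup\Big\{\sum_{i,l}\psi(\pi_{il}):\ \pi\text{ is a coupling of }p\text{ and }g\Big\}.$$
Our rate is
$$R(p,q)=\Psi(p,q^{[r]})+\Psi(q,p^{[r]}).$$

### 1.4 Main Results

We first state the deterministic guarantee, and then its statistical consequence.

#### 1.4.1 Rescaled SVD

**Theorem 1.1.** *Let $A$ be any finite real matrix and let $L=\mathrm{ScaleSVD}(A,r)$. Then $L$ has rank at most $2r$. For every matrix $M$ of rank at most $r$,*
$$\|L-M\|_1\le44\sqrt r\,\inf_v\|(A-M)_v\|_2\le160\sqrt r\,\|A-M\|_\square ,$$
*where the infimum is over all weights.*

No algorithm can improve the factor $\sqrt r$. To see this, take $A=0$ and let $M$ be plus or minus an $r\times r$ Hadamard matrix. Then $\|M\|_1=r^2$, while $\|M\|_\square\le r^{3/2}$.

#### 1.4.2 The Optimal Rate

**Theorem 1.2.** *For every distribution $P$ of rank at most $r$, with marginals $p$ and $q$, the output of* Estimate *satisfies*
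$$\mathbb E\|\widehat P-P\|_1\le C\,R(p,q).$$

This is optimal even among estimators that are told the marginals to within a factor of two. Let $\mathcal P_r(p,q)$ be the set of distributions of rank at most $r$ whose marginals $\bar p,\bar q$ satisfy $p/2\le\bar p\le2p$ and $q/2\le\bar q\le2q$.

**Theorem 1.3.** *Let $p$ and $q$ be any distributions with no atom larger than $1/2$. Then, for all $r\ge1$ and $n\ge3$,*
$$c\,R(p,q)\le\inf_{\widehat P}\ \sup_{P\in\mathcal P_r(p,q)}\mathbb E\|\widehat P-P\|_1\le C\,R(p,q).$$
*The infimum is over all estimators, and* Estimate *attains the upper bound.*

So learning a rank-$r$ distribution is as hard as learning an unstructured one in which either variable has been compressed to $r$ values.

The rate is easy to evaluate in examples. By concavity of $\psi$,
$$\Psi(p,q^{[r]})\le\sum_if(p_i).\tag{1}$$

*Finite alphabets.* Let $|I|=|J|=m\ge\max\{r,2\}$. Then (1) gives $R\le2\min\{1,\sqrt{mr/n}\}$, and the product coupling gives equality for uniform marginals. The sample complexity is therefore $\Theta(mr/\varepsilon^2)$, and it is achieved in polynomial time.

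*Power laws.* Let $p_i=q_i\propto i^{-\gamma}$ on the positive integers, with $1<\gamma<2$ and $n\ge r^{1+\gamma}$. Then $R$ is of order $(r/n)^{1-1/\gamma}$, with constants depending on $\gamma$. The upper bound is (1). For the lower bound, spread each row $i>(n/r)^{1/\gamma}$ evenly over $[r]$ and use Remark 3.1 below.

### 1.5 Other Sampling Models

Theorem 1.1 makes no assumption on the noise, so it also applies to dependent data. Let $I$ and $J$ be finite, with $d=|I|+|J|$.

*Adaptive model.* A stochastic matrix $K$ on $I\times J$ is fixed. At time $s$, a row $i_s$ is chosen by any rule that depends on the past. Then $j_s$ is drawn from the row $K_{i_s}$. A Markov chain trajectory is the case where $i_{s+1}$ is the state $j_s$. A Markov decision process run under any exploration policy is another case, with state-action pairs as rows.

Let $N_i$ be the number of visits to row $i$. We measure the error by
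$$D(K',K)=\sum_i\frac{N_i}{n}\,\|K'_i-K_i\|_1 .$$

*Worst case corruption.* After all $n$ pairs have been generated, an adversary replaces up to $\rho n$ of them. The counts $N_i$ refer to the original pairs.

**Theorem 1.4.** *Let $A$ be the empirical distribution of the corrupted pairs, let $L=\mathrm{ScaleSVD}(A,r)$, and put $\xi=\sqrt{(d+\log(1/\delta))/n}$. Each of the following holds with probability at least $1-\delta$.*

*(a) In the adaptive model, the matrix $\widehat K$ obtained by normalizing each row of $L$ satisfies*
$$D(\widehat K,K)\le C\sqrt r\,\Big(\xi+\rho+\inf_{\operatorname{rank}K'\le r}D(K',K)\Big).$$

*(b) If the original pairs are independent draws from any distribution $P$, the normalization $\widehat P$ of $L$ satisfies*
$$\|\widehat P-P\|_1\le C\sqrt r\,\Big(\xi+\rho+\inf_{\operatorname{rank}M\le r}\|M-P\|_1\Big).$$

In particular, a rank-$r$ chain on $m$ states is learned from one trajectory with error $O(\sqrt{mr/n})$. The chain may be reducible or periodic, and it may mix arbitrarily slowly.

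### 1.6 Comparison with Other Approaches to Low-Rank Distributions

The closest work is that of Jain and Orlitsky (2020). They also apply a truncated SVD to a rescaled matrix, and they use the singular vectors to decide which rows to remove. Their analysis rests on spectral concentration for independent observations. Chhor, Klopp and Tsybakov (2024) give another polynomial-time estimator, which attains $\sqrt{mr/n}$ up to logarithmic factors.

In the worst case over marginals, our gain over these results is the removal of the logarithms. For non-uniform marginals the gain can be arbitrarily large, because a bound in terms of $m$ says nothing about an infinite alphabet.

Without a limit on running time, the worst-case rate follows from classical tools. One combines the minimum distance method of Yatracos (1985) with the count of sign patterns of low-rank matrices (Srebro, Alon and Jaakkola, 2004). That estimator requires a search over all rank-$r$ distributions.

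For low-rank Markov chains, Zhang and Wang (2020) analyze a truncated SVD of the transition counts. Their bounds involve the mixing time, the extreme stationary probabilities and logarithmic factors. None of these appears in Theorem 1.4(a). The losses differ, since ours weights each row by its visits. However, once $N_i\ge n\nu_i/2$ for all $i$, where $\nu$ is the stationary law, the $\nu$-weighted loss is at most twice ours. Mixing then affects only the time needed to reach that event.

Two limitations should be noted. Our estimates are probability distributions, but they need not have rank $r$. Also, the corruption and misspecification terms in Theorem 1.4 carry a factor $\sqrt r$. For independent samples the inefficient minimum distance method avoids this factor, and we do not know whether a polynomial-time method can.

### 1.7 Related Work on Rescaling

The link between $\|\cdot\|_\square$ and rescaled operator norms is Grothendieck's factorization theorem. Tropp (2009) shows how to compute the factorization of a *known* matrix. Guédon and Vershynin (2016) and Le, Levina and Vershynin (2017) brought Grothendieck-type arguments to sparse random graphs. Here the matrix to be factorized is the unknown noise. Our update moves the weights toward leverage scores, an idea familiar from Lewis weights (Cohen and Peng, 2015).

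Since $\|\cdot\|_\square\le\|\cdot\|_1$, Theorem 1.1 also gives a deterministic $O(\sqrt r)$-approximation, of rank $2r$, for entrywise $\ell_1$ low-rank approximation. The column selection method of Mahankali and Woodruff (2021) reaches this factor up to logarithms, with a rank that is larger by logarithmic factors.

### 1.8 On Trimming by Counts and the Role of Leverage

A simple example shows why the weights in Theorem 1.1 cannot be read off the row and column sums. Split $[m]$ into a set $U$ of size $k$ and a set $V$ of even size, and let $z$ be a balanced sign vector on $V$. Let $M$ be the rank-two matrix supported on $V\times V$ with entries
$$M_{ij}=\frac{1+z_iz_j/2}{m(m-k)} .$$
Obtain $A$ from $M$ by adding $1/m$ to each diagonal entry indexed by $U$.

All row and column sums of $A$ equal $1/m$, so nothing is over-represented. The matrix $mA$ has singular value $1$ with multiplicity $k+1$, followed by the value $1/2$ that carries $z$. Any truncation to rank at most $k+1$ is thus constant on $V\times V$. Its error is at least $(1-k/m)/2$.

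On the other hand, $\|A-M\|_\square=k/m$, so ScaleSVD has error $O(k/m)$. The indices in $U$ have ordinary counts, and it is their leverage that identifies them.

## 2 Proof of Theorem 1.1

The proof uses two lemmas. The first says that the excess can be large only if some indices have more leverage than weight.

**Lemma 2.1.** *Let $A=M+Z$ with $\operatorname{rank}M\le r$, and let $v,w$ be weights. The excess $S$ and the leverage $\ell$ of $A_w$ satisfy*
$$S\le2r\,\|Z_v\|_2\sum_kv_k\frac{\ell_k}{w_k}.$$

**Proof.** The matrix $X^TA_wY$ is diagonal, with entries $\sigma_1(A_w),\dots,\sigma_{2r}(A_w)$. The matrix $X^TM_wY$ has rank at most $r$. By Weyl's inequality, $\sigma_l(X^TZ_wY)\ge\sigma_{l+r}(A_w)$ for $l\le r$. Hence $S\le\|X^TZ_wY\|_*$.

Write $Z_w=D_1Z_vD_2$, where $D_1$ and $D_2$ are diagonal with entries $\sqrt{v_k/w_k}$. Then
$$\|X^TZ_wY\|_*\le\|Z_v\|_2\,\|D_1X\|_F\|D_2Y\|_F\le\tfrac12\|Z_v\|_2\big(\|D_1X\|_F^2+\|D_2Y\|_F^2\big).$$
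The last bracket equals $4r\sum_kv_k\ell_k/w_k$. ∎

The second lemma says that no index can keep having more leverage than weight.

**Lemma 2.2.** *For every index $k$,*
$$\frac1T\sum_{t<T}\frac{\ell^t_k}{w^t_k}\le12 .$$

**Proof.** By induction, $w^t$ is a probability vector with $w^t_k\ge1/(2d)$. Therefore $z_t=\eta\ell_k^t/(2w^t_k)$ lies in $[0,1/2]$. The update gives
$$w^{t+1}_k/w^t_k\ge1-\eta+z_t\ge(1-\eta)(1+z_t).$$
Take logarithms, and use $\log(1-\eta)\ge-2\eta$ and $\log(1+z_t)\ge z_t/2$. Summing over $t$,
$$\log d\ge\log\frac{w_k^T}{w_k^0}\ge-2\eta T+\frac\eta4\sum_{t<T}\frac{\ell^t_k}{w^t_k}.$$
The claim follows because $\eta T\ge\log d$. ∎

**Proof of Theorem 1.1.** Put $Z=A-M$. Fix a weight $v$ and let $\tau=\|Z_v\|_2$. Averaging Lemma 2.1 over $t$ and applying Lemma 2.2 gives $\min_tS_t\le24r\tau$. For the selected weight $w$, therefore,
$$\|(A-L)_w\|_2=\sigma_{2r+1}(A_w)\le24\tau .\tag{2}$$
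If the routine returns $A$ at once, then $L$ has rank at most $2r$ and (2) holds trivially for any $w$.

The weights $v$ and $w$ may be very different, so we compare $L$ with $M$ under their average $u=(v+w)/2$. Since $v\le2u$ and $w\le2u$, every matrix $B$ satisfies $\|B_u\|_2\le2\|B_v\|_2$ and $\|B_u\|_2\le2\|B_w\|_2$. Consequently
$$\|(L-M)_u\|_2\le2\|(L-A)_w\|_2+2\|Z_v\|_2\le50\tau .$$
By the Cauchy–Schwarz inequality,
$$\|B\|_1\le\Big(\sum_iu_i\sum_ju_j\Big)^{1/2}\|B_u\|_F\le\tfrac12\|B_u\|_F .$$
The matrix $L-M$ has rank at most $3r$, so
$$\|L-M\|_1\le\tfrac12\sqrt{3r}\cdot50\tau=25\sqrt3\,\sqrt r\,\tau .$$
This proves the first inequality of the theorem.

For the second, write $Z=D_1BD_2$ as in Lemma A.1. Let $v^*$ list the diagonal entries of $D_1^2/2$ and $D_2^2/2$. For $0<h<1$, the weight $v=(1-h)v^*+h/d$ satisfies $\|Z_v\|_2\le2\|B\|_2/(1-h)$. Hence $\inf_v\|Z_v\|_2\le3.6\,\|Z\|_\square$. Finally, $25\sqrt3\cdot3.6<160$. ∎

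## 3 Proof of Theorem 1.2

Replacing $n$ by $\lfloor n/3\rfloor$ changes $\psi$, and hence $R$, by at most a constant factor. We may therefore assume that each batch contains $n$ samples.

### 3.1 Preliminary Remarks and Definitions

**Remark 3.1.** Let $W$ be a nonnegative matrix on $I\times[r]$ whose row sums are at most $p$ and whose column sums are at most $g$. Then some coupling of $p$ and $g$ dominates $W$ entrywise. In particular, $\sum_{i,l}\psi(W_{il})\le\Psi(p,g)$.

Indeed, the row deficits $a$ and the column deficits $b$ have the same total. If this total is positive, add $ab^T/\|a\|_1$ to $W$.

**Remark 3.2.** Let $\bar x$ be the normalization of $x$, let $\mu$ be a probability vector, and let $\lambda\ge0$. Then $\lambda\|\bar x-\mu\|_1\le2\|x-\lambda\mu\|_1$.

Indeed, $\|x_+-\lambda\mu\|_1\le\|x-\lambda\mu\|_1$, and $\|\lambda\bar x-x_+\|_1=\big|\lambda-\|x_+\|_1\big|\le\|x_+-\lambda\mu\|_1$.

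**Remark 3.3.** Let $\hat x$ be the empirical frequency, in $n$ trials, of an event of probability $x$. The Chernoff bound gives
$$x\,\mathbb P(\hat x<x/2)\le xe^{-nx/8}\le2\psi(x).$$

We write $p'$ and $q'$ for the row and column sums of $P$ restricted to $(I\setminus H)\times(J\setminus H')$, extended by zero. They depend only on batch 1.

### 3.2 Auxiliary Lemmas and Proof of Theorem 1.2

**Lemma 3.4.** *Conditionally on batches 1 and 2,*
$$\mathbb E\|(\widetilde P-P)_{G\times G'}\|_\square\le2\sum_{i\in G}\sqrt{p'_i/n}+2\sum_{j\in G'}\sqrt{q'_j/n}.$$

**Lemma 3.5.** *We have*
$$\mathbb E\Big[\sum_if(p'_i)+\sum_jf(q'_j)\Big]\le5R(p,q).$$

**Proof of Theorem 1.2.** By Remark 3.2, it suffices to bound $\mathbb E\|Q-P\|_1$. Condition on batches 1 and 2, and divide the entries into three classes.

*Frequent symbols.* Every entry satisfies $\mathbb E|\widetilde P_{ij}-P_{ij}|\le2\psi(P_{ij})$. List the columns of $H'$ by decreasing mass. The $l$-th has mass at most $q_{(l)}\le q^{[r]}_l$. By Remark 3.1, these columns contribute at most $2\Psi(p,q^{[r]})$. In the same way, the rows of $H$ contribute at most $2\Psi(q,p^{[r]})$.

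*Entries set to zero.* Their total mass is at most $\sum_{i\notin G}p'_i+\sum_{j\notin G'}q'_j$.

*The block $G\times G'$.* The restriction of $P$ has rank at most $r$. By Theorem 1.1 and Lemma 3.4, the expected error on this block is at most
$$320\Big(\sum_{i\in G}\sqrt{rp'_i/n}+\sum_{j\in G'}\sqrt{rq'_j/n}\Big).$$

Define $e_i=\sqrt{rp'_i/n}$ for $i\in G$, and $e_i=p_i'$ otherwise. Define $e_j$ for columns likewise. The three bounds give
$$\mathbb E\|Q-P\|_1\le2R(p,q)+320\,\mathbb E\Big[\sum_ie_i+\sum_je_j\Big].\tag{3}$$

Now condition on batch 1 only. Let $\hat p'_i$ be the empirical estimate of $p'_i$ from batch 2, so that $i\in G$ exactly when $\hat p'_i>r/n$. We claim that
$$e_i\le2f(\hat p'_i)+p'_i\,\mathbf 1\{\hat p'_i<p'_i/2\}.$$
Suppose $\hat p'_i\ge p'_i/2$. Then the claim holds because $f(x)=x$ for $x\le r/n$, and $f(x)=\sqrt{rx/n}$ otherwise. Suppose instead $\hat p'_i<p'_i/2$. Then $e_i\le p'_i$, since $i\in G$ would force $p_i'>r/n$.

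Jensen's inequality and Remark 3.3 now give $\mathbb E e_i\le4f(p'_i)$. The same holds for the columns. Substituting in (3) and applying Lemma 3.5 completes the proof. ∎

### 3.3 Proof of Lemma 3.4

Let $(i_s,j_s)$ be the samples of batch 3, and let $B$ be the set of $s$ for which $(i_s,j_s)\in G\times G'$. Let $\epsilon_s$ be independent uniform signs. By symmetrization, the expectation in the lemma is at most
$$\frac2n\,\mathbb E\max_{a,b}\sum_{s\in B}\epsilon_s\,a_{i_s}b_{j_s},$$
where $a$ and $b$ range over sign vectors.

For signs we have $a_ib_j=|a_i+b_j|-1$, and the map $x\mapsto|x|-1$ is 1-Lipschitz. Applying Lemma A.2 conditionally on the samples, we obtain the bound
$$\frac2n\,\mathbb E\max_{a,b}\sum_{s\in B}\epsilon_s(a_{i_s}+b_{j_s})
=\frac2n\sum_{i\in G}\mathbb E\Big|\sum_{s\in B:\,i_s=i}\epsilon_s\Big|+\frac2n\sum_{j\in G'}\mathbb E\Big|\sum_{s\in B:\,j_s=j}\epsilon_s\Big|.$$
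The inner sums have second moments at most $np'_i$ and $nq'_j$, respectively. This gives the claim. ∎

### 3.4 Proof of Lemma 3.5

Let $J_r$ be a set of $r$ largest atoms of $q$ (all of $J$, if $|J|<r$), and let $\theta=q(J\setminus J_r)$. Let $\hat q$ be the empirical column marginal of batch 1. Define
$$U=2\,\hat q(J\setminus J_r),\qquad V=\sum_jq_j\mathbf 1\{\hat q_j<q_j/2\}.$$
The choice of $H'$ gives $\hat q(J\setminus H')\le\hat q(J\setminus J_r)$. Hence
$$\|p'\|_1\le q(J\setminus H')\le U+V.$$
We can therefore write $p'=x+y$ with $x,y\ge0$, $\|x\|_1\le U$ and $\|y\|_1\le V$.

Let $\lambda=\max\{1,U/\theta\}$. If $\theta=0$, then $U=0$ and we take $\lambda=1$. The matrix $W_{il}=x_i/(\lambda r)$ has row sums at most $p$. Its column sums are at most $\theta/r\le q^{[r]}_l$. By Remark 3.1,
$$\sum_if(x_i)\le\lambda\sum_if(x_i/\lambda)=\lambda\sum_{i,l}\psi(W_{il})\le\lambda\,\Psi(p,q^{[r]}).$$
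Since $\mathbb EU=2\theta$, we have $\mathbb E\lambda\le3$.

For the other part, $\sum_if(y_i)\le V$. Remark 3.3 and the subadditivity of $\psi$ give
$$\mathbb EV\le2\sum_j\psi(q_j)\le2\Psi(q,p^{[r]}).$$
Since $f$ is subadditive, we conclude that
$$\mathbb E\sum_if(p'_i)\le3\Psi(p,q^{[r]})+2\Psi(q,p^{[r]}).$$
Exchanging rows and columns and adding the two bounds proves the lemma. ∎

## 4 Proof of Theorem 1.3

**Proof** (*upper bound*). Suppose $\bar p\le2p$ and $\bar q\le2q$. Then $\bar q_{(l)}\le2q_{(l)}$ for every $l$, so $\bar q^{[r]}\le2q^{[r]}$. If $\pi$ couples $\bar p$ and $\bar q^{[r]}$, Remark 3.1 applied to $\pi/2$ gives $\sum\psi(\pi_{il})\le2\Psi(p,q^{[r]})$. By symmetry, $R(\bar p,\bar q)\le2R(p,q)$. The bound now follows from Theorem 1.2. ∎

**Proof** (*lower bound*). By symmetry, it suffices to show that the minimax risk is at least $\Psi(p,q^{[r]})/40$.

We first partition the support of $q$ into groups $J_1,\dots,J_r$ with
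$$q(J_l)\ge q^{[r]}_l/2.\tag{4}$$
Put the $l$-th largest atom in $J_l$. Lay the remaining atoms end to end on the interval $[0,\theta)$, where $\theta$ is their total mass. Add an atom to $J_l$ if its left endpoint lies in $[(l-1)\theta/r,\,l\theta/r)$.

Each of these atoms has length at most $q_{(r)}$, so $J_l$ receives additional mass at least $\theta/r-q_{(r)}$. Thus $q(J_l)\ge\max\{q_{(l)},\theta/r\}$, which gives (4).

Fix a coupling $\pi$ of $p$ and $q^{[r]}$. By (4) and Remark 3.1, there is a coupling $\mu\ge\pi/2$ of $p$ and $(q(J_l))_{l\le r}$. For any distribution $\nu$ on $I\times[r]$ with $\mu/2\le\nu\le2\mu$, define
$$P^\nu_{ij}=\nu_{il}\,\frac{q_j}{q(J_l)}\qquad\text{for }j\in J_l .$$
Columns in the same group are proportional, so $P^\nu$ has rank at most $r$. Since $P^\mu$ has marginals $p$ and $q$, every $P^\nu$ belongs to $\mathcal P_r(p,q)$.

Given the cell $\{i\}\times J_l$ that contains a sample, the law of the sample does not depend on $\nu$. Also, summing an estimate over each cell does not increase its loss. It therefore suffices to bound the risk of estimating $\nu$ from $n$ draws of $\nu$. We do this by Assouad's method (see Tsybakov, 2009).

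List the cells so that $\mu_1\ge\mu_2\ge\cdots$. Fix finitely many pairs $(2k-1,2k)$ and put $h_k=\psi(\mu_{2k})/4$. For a sign vector $\omega$, let
$$\nu_{2k-1}=\mu_{2k-1}+\omega_kh_k,\qquad\nu_{2k}=\mu_{2k}-\omega_kh_k ,$$
and leave the other cells unchanged. Then $3\mu/4\le\nu\le5\mu/4$.

Two sign vectors that differ only at $k$ give distributions with $\chi^2$ divergence at most
$$2\cdot\frac{(2h_k)^2}{3\mu_{2k}/4}\le\frac2{3n}.$$
The laws of the $n$ samples thus have Kullback–Leibler divergence at most $2/3$. By Pinsker's inequality, their total variation distance is less than $3/5$.

On pair $k$, the two distributions are at $\ell_1$ distance $4h_k$. Averaged over $\omega$, the expected loss of any estimator on this pair is therefore at least $2h_k(1-3/5)=\psi(\mu_{2k})/5$. Summing, and letting the pairs exhaust the list, we find that the minimax risk is at least
$$\frac15\sum_k\psi(\mu_{2k})\ge\frac1{10}\sum_{k\ge2}\psi(\mu_k).$$

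Finally, $\mu_1\le\max_ip_i\le1/2$. Subadditivity gives $\sum_{k\ge2}\psi(\mu_k)\ge\psi(1/2)\ge\psi(\mu_1)$. Hence the risk is at least
$$\frac1{20}\sum_k\psi(\mu_k)\ge\frac1{40}\sum_{i,l}\psi(\pi_{il}).$$
Taking the supremum over $\pi$ proves the claim. ∎

## 5 Proof of Theorem 1.4

Let $A^0$ be the empirical distribution of the original pairs. Then $\|A-A^0\|_\square\le2\rho$.

**Proof** (*adaptive model*). Let $B$ be the matrix with rows $B_i=(N_i/n)K_i$. For fixed sign vectors $a$ and $b$,
$$n\,a^T(A^0-B)\,b=\sum_{s=1}^na_{i_s}\big(b_{j_s}-(Kb)_{i_s}\big).$$
Given the past and $i_s$, the $s$-th term has mean zero and ranges over an interval of length at most 2. By the Azuma–Hoeffding inequality, the sum exceeds $nx$ with probability at most $e^{-nx^2/2}$. A union bound over the $2^d$ choices of $(a,b)$ gives
$$\|A^0-B\|_\square\le\sqrt2\,\xi\tag{5}$$
with probability at least $1-\delta$.

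Let $K'$ have rank at most $r$, and let $M$ have rows $(N_i/n)K'_i$. Then $M$ has rank at most $r$, and $\|M-B\|_1=D(K',K)$. The matrix $M$ depends on the trajectory, which is harmless because Theorem 1.1 is deterministic. On the event (5),
$$\|L-B\|_1\le160\sqrt r\,\big(\sqrt2\,\xi+2\rho+D(K',K)\big)+D(K',K).$$
Remark 3.2, applied to each row, gives $D(\widehat K,K)\le2\|L-B\|_1$. Taking the infimum over $K'$ proves (a). ∎

**Proof** (*independent samples*). Hoeffding's inequality and the same union bound give (5) with $P$ in place of $B$. For any $M$ of rank at most $r$, Theorem 1.1 then yields
$$\|L-P\|_1\le160\sqrt r\,\big(\sqrt2\,\xi+2\rho+\|M-P\|_1\big)+\|M-P\|_1 .$$
Remark 3.2 gives (b). ∎

## Appendix A. Two Classical Lemmas

**Lemma A.1** (Grothendieck factorization; see Tropp, 2009). *Every finite real matrix $Z$ can be written as $Z=D_1BD_2$. Here $D_1$ and $D_2$ are nonnegative diagonal matrices with $\operatorname{tr}D_1^2=\operatorname{tr}D_2^2=1$, and $\|B\|_2\le K_G\|Z\|_\square$, where $K_G<1.8$ is Grothendieck's constant.*

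**Lemma A.2** (Contraction; Ledoux and Talagrand, 1991; in this form, Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). *Let $F\subset\mathbb R^N$ be finite, let $\varphi:\mathbb R\to\mathbb R$ be 1-Lipschitz, and let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs. Then*
$$\mathbb E\max_{x\in F}\sum_s\epsilon_s\varphi(x_s)\le\mathbb E\max_{x\in F}\sum_s\epsilon_sx_s .$$
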